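# A Short Analysis of Iterative Hard Thresholding Methods for $l_0$ Regularized Convex Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we give short proofs of Lu's convergence and complexity theorems for the iterative hard thresholding (IHT) method. We first show that any accumulation point of the iterates captures the whole sequence and is a local minimizer. This proof uses no thresholding formula, no lower bound on nonzero components, and no convergence theorem for projected gradient methods. We then prove an iteration bound that implies Lu's, with his constants. Finally, we apply the same two lemmas to his line search and penalty variants.

## 1 Introduction

A common way to seek a sparse solution of a convex program is to charge a fixed price for each nonzero component. Over a box this leads to
$$
\underline F^*:=\min_{x\in\mathcal B}\{F(x):=f(x)+\lambda\|x\|_0\},\qquad \mathcal B:=\{x\in\mathbb R^n: l\le x\le u\}, \tag{1}
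$$
where $\lambda>0$ and $-\infty\le l_i\le0\le u_i\le\infty$. On $\mathcal B$, the function $f$ is convex and bounded below, and its gradient is Lipschitz continuous with constant $L_f>0$. Blumensath and Davies [4] analyzed the IHT method for unconstrained least squares, and Lu [6] extended it to (1). The main result of [6] has two parts, Theorems 3.3 and 3.4 in the arXiv version. The first says that the iterates converge to a local minimizer. The second bounds, for strongly convex $f$, the number of iterations needed to reach an $\epsilon$-local-optimal solution.

Lu proves convergence by solving the subproblem in closed form and deducing a uniform lower bound on the nonzero components. The support therefore freezes, and a separate theory of the projected gradient method takes over. Later analyses of related methods [9, 10] also rest on this lower bound, while the Kurdyka–Łojasiewicz approach [2] needs an additional hypothesis on the objective.

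Our proof drops these steps. Near a point $x^*$, any change of support raises $F$ by more than $\lambda/2$. This familiar fact is already needed to recognize local minimizers (see, e.g., [8, Theorem 2.1]). We observe that it also identifies the support near an accumulation point and traps the iterates there. The closest arguments are those of Dao and Tam [5, Theorem 4.2], who prove local convergence near a strong fixed point, and Alcantara and Lee [1, Theorem 4.4], who assume a Lyapunov function continuous on its domain and an iteration map single-valued at the accumulation point. We avoid such hypotheses by testing the subproblem at the accumulation point, a device used in [2] to obtain convergence of objective values.

For the complexity theorem we keep Lu's count of support changes and his division of the iterations into runs of constant support. A one-step contraction, obtained as in Nesterov [7], replaces his sublinear rate and restart argument. One estimate for a maximum of affine functions replaces his two-part perturbation lemma, and a single bound serves for all runs.

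The statements in [6] need three qualifications, each implicit in its proofs: the iterates must not escape to infinity, support changes are counted from $x^1$ on, and $\epsilon$ cannot be arbitrarily large. We show by examples that the statements are false without them.

After fixing notation in Subsection 1.1, we prove two elementary lemmas in Section 2. Section 3 contains the proofs of the main result. Section 4 treats the penalty method for cone constraints, and Section 5 concludes.

### 1.1 Notation

We write $\|\cdot\|$ for the Euclidean norm and $\|x\|_0$ for the number of nonzero components of $x$. The projection onto a closed convex set $C$ is $\Pi_C$, and the distance to it is $d_C$. We set
$$
I(x):=\{i:x_i=0\},\qquad \mathcal B_I:=\{x\in\mathcal B: x_i=0\text{ for all }i\in I\},
$$
and abbreviate $I(x^k)$ to $I_k$. The trivial case $\mathcal B=\{0\}$ is excluded.

## 2 Technical preliminaries

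This section records two standard facts, with proofs. For $x\in\mathcal B$ and $L>0$, let
$$
q_x(y):=f(x)+\nabla f(x)^T(y-x)+\tfrac L2\|y-x\|^2 .
$$
Lipschitz continuity of $\nabla f$ and convexity of $f$ give
$$
f(y)+\tfrac{L-L_f}2\|y-x\|^2\ \le\ q_x(y)\ \le\ f(y)+\tfrac L2\|y-x\|^2,\qquad y\in\mathcal B. \tag{2}
$$

**Lemma 2.1** (cf. [3, Lemma 2.3]). *If $x^+$ minimizes $q_x+\lambda\|\cdot\|_0$ over $\mathcal B$, then*
$$
F(x^+)+\tfrac{L-L_f}2\|x^+-x\|^2\le F(y)+\tfrac L2\|y-x\|^2,\qquad y\in\mathcal B, \tag{3}
$$
$$
f(x^+)+\tfrac{L-L_f}2\|x^+-x\|^2+\tfrac L2\|y-x^+\|^2\le f(y)+\tfrac L2\|y-x\|^2,\qquad y\in\mathcal B_{I(x^+)}. \tag{4}
$$

*Proof.* For (3), apply (2) to both sides of $q_x(x^+)+\lambda\|x^+\|_0\le q_x(y)+\lambda\|y\|_0$. On the convex set $\mathcal B_{I(x^+)}$ we have $\|y\|_0\le\|x^+\|_0$, so $x^+$ minimizes $q_x$ there. By strong convexity, $q_x(x^+)+\frac L2\|y-x^+\|^2\le q_x(y)$, and (2) gives (4). ∎

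**Lemma 2.2.** *Every $x^*\in\mathcal B$ has a neighborhood $U$ in $\mathcal B$ such that*
$$
x\in U\ \text{ and }\ F(x)\le F(x^*)+\lambda/2\quad\Longrightarrow\quad I(x)=I(x^*).
$$
*In particular, if $x^*$ minimizes $f$ over $\mathcal B_{I(x^*)}$, it is a local minimizer of (1).*

*Proof.* Choose $U$ on which $I(x)\subseteq I(x^*)$ and $f(x)>f(x^*)-\lambda/2$. A strict inclusion gives $\|x\|_0\ge\|x^*\|_0+1$, hence $F(x)>F(x^*)+\lambda/2$. ∎

## 3 $l_0$ regularized box constrained convex programming

In this section we prove both parts of Lu's result for the following method.

**IHT method for (1).** Fix $L>L_f$ and $x^0\in\mathcal B$. For $k=0,1,\dots$, take any
$$
x^{k+1}\in\operatorname*{Argmin}_{y\in\mathcal B}\ \{q_{x^k}(y)+\lambda\|y\|_0\}. \tag{5}
$$

Taking $y=x=x^k$ in (3) gives
$$
F(x^k)-F(x^{k+1})\ge\tfrac{L-L_f}2\|x^{k+1}-x^k\|^2. \tag{6}
$$
We begin with convergence, under a hypothesis that is plainly necessary.

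**Theorem 3.1.** *Suppose that the IHT sequence has an accumulation point $x^*$. Then $x^k\to x^*$, and $x^*$ minimizes $f$ over $\mathcal B_{I(x^*)}$ and is a local minimizer of (1). Moreover, $I_k=I(x^*)$ and $\|x^k\|_0=\|x^*\|_0$ for all large $k$, and $F(x^k)\to F(x^*)$.*

*Proof.* Let $r_k:=\|x^k-x^*\|$. Since $F$ is lower semicontinuous and $F(x^k)$ is nonincreasing, $F(x^k)\ge F(x^*)$ for all $k$. Inequality (3) with $y=x^*$ reads
$$
\big[F(x^{k+1})-F(x^*)\big]+\tfrac{L-L_f}2\|x^{k+1}-x^k\|^2\le\tfrac L2r_k^2 ,
$$
and both terms on the left are nonnegative. Hence there is $r>0$ such that $r_k<r$ forces $F(x^{k+1})\le F(x^*)+\lambda/2$ and $x^{k+1}\in U$, with $U$ as in Lemma 2.2. In that case $I_{k+1}=I(x^*)$, so $f(x^{k+1})\ge f(x^*)$, and (4) with $y=x^*$ gives $r_{k+1}\le r_k$. Thus
$$
r_k<r\quad\Longrightarrow\quad I_{k+1}=I(x^*)\ \text{ and }\ r_{k+1}\le r_k .
$$
As $\liminf r_k=0$, it follows that $r_k\to0$ and that $I_k=I(x^*)$ for large $k$. Hence $F(x^k)\to F(x^*)$. Letting $k\to\infty$ in (4) gives $f(x^*)\le f(y)$ for all $y\in\mathcal B_{I(x^*)}$, and Lemma 2.2 completes the proof. ∎

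By (6), an accumulation point exists whenever $f$ has bounded level sets in $\mathcal B$. This covers bounded $\mathcal B$ and strongly convex $f$.

We next count the changes of support, and only now use that $\mathcal B$ is a box. Let $s(x):=x-\nabla f(x)/L$. Up to a constant, the objective in (5) is $-\frac L2\sum_i\varphi_i(y_i)$, where
$$
\varphi_i(0):=0,\qquad \varphi_i(t):=2s_i(x^k)t-t^2-2\lambda/L\quad(t\ne0).
$$
So $x_i^{k+1}$ maximizes $\varphi_i$ over $[l_i,u_i]$. As in [6], let $\delta$ be the smallest of $\sqrt{2\lambda/L}$ and the nonzero numbers among the $|l_i|$ and $|u_i|$.

**Lemma 3.2.** *The number $J$ of indices $k\ge1$ with $I_{k+1}\ne I_k$ satisfies*
$$
\tfrac12(L-L_f)\delta^2J\le F(x^0)-\lim_kF(x^k)<\infty .
$$
*If $f$ attains its minimum over $\mathcal B_I$, where $I$ is the final value of $I_k$, then $\{x^k\}$ is bounded and Theorem 3.1 applies.*

*Proof.* If $t=x_i^{k+1}\notin\{0,l_i,u_i\}$, then $\varphi_i'(t)=0$, so $t=s_i(x^k)$ and $0\le\varphi_i(t)=t^2-2\lambda/L$. Thus all nonzero components of $x^1,x^2,\dots$ have modulus at least $\delta$. Each change therefore requires a step of length at least $\delta$, and summing (6) gives the bound. If $y$ minimizes $f$ over $\mathcal B_I$, then (4) shows that $\|x^k-y\|$ is eventually nonincreasing. ∎

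**Remark.** The proof in [6] uses this attainment tacitly, and boundedness below is not enough. Take $\mathcal B=[0,\infty)$, $f(x)=e^{-x}$, $\lambda=1$, $L=2$ and $x^0=1$. Then $x^{k+1}=x^k+e^{-x^k}/2$ for all $k$, so $x^k\to\infty$.

We turn to complexity. Let $f$ be strongly convex on $\mathcal B$ with modulus $\sigma>0$, and let $z_I$ be its minimizer over $\mathcal B_I$. Define
$$
h_i(x):=\max_{l_i\le t\le u_i}\{2s_i(x)t-t^2\}-\frac{2\lambda}L
= s_i(x)^2-[\Pi_{\mathcal B}(s(x))-s(x)]_i^2-\frac{2\lambda}L. \tag{7}
$$
Comparison with $\varphi_i(0)=0$ shows that $x_i^{k+1}=0$ if $h_i(x^k)<0$. If $h_i(x^k)>0$, then $x_i^{k+1}\ne0$ and $\varphi_i(x_i^{k+1})=h_i(x^k)$. Lu's constants are
$$
\alpha:=\min_{I,i}|h_i(z_I)|,\qquad
\beta:=\max_{I,i}\big\{|s_i(z_I)|+|[\Pi_{\mathcal B}(s(z_I))-s(z_I)]_i|\big\},\qquad
\gamma:=\frac{\sigma}{32}\big(\sqrt{2\alpha+\beta^2}-\beta\big)^2 .
$$

**Theorem 3.3.** *Let $f$ be strongly convex with modulus $\sigma$, and let $\alpha>0$. Write $x^*=\lim x^k$, $\kappa=L/\sigma$, $\Delta=F(x^0)-F(x^*)$ and $\bar\Delta=F(x^0)-\underline F^*$.*

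(i) *The number of support changes satisfies $J\le\bar J:=\big\lfloor 2\Delta/((L-L_f)\delta^2)\big\rfloor$.*

(ii) *For $0<\epsilon\le\Delta$, let $N_\epsilon$ be the first $k$ with $I_k=I(x^*)$ and $F(x^k)\le F(x^*)+\epsilon$. Then*
$$
N_\epsilon\ \le\ 2+J\Big(2+\kappa\ln\frac{\bar\Delta}\gamma\Big)+\kappa\ln\frac\Delta\epsilon\ \le\ 2\lceil\kappa\rceil\log_2\frac\theta\epsilon . \tag{8}
$$
*The last expression is Lu's bound, in which*
$$
\theta=2^{(\omega+3)/2}\Delta,\quad \omega=\max_{0\le t\le\bar J}\{(d-2c)t-ct^2\},\quad c=\frac{(L-L_f)\delta^2}{2\bar\Delta},\quad d=2\log_2\frac{\bar\Delta}\gamma+4+c .
$$

*Proof.* Statement (i) is Lemma 3.2. For (ii), let $z^k:=z_{I_k}$ and $e_k:=f(x^k)-f(z^k)$. Strong convexity and $\|z^k\|_0\le\|x^k\|_0$ give
$$
\tfrac\sigma2\|x^k-z^k\|^2\le e_k\le F(x^k)-F(z^k)\le\bar\Delta. \tag{9}
$$

*Step 1: the gap contracts while the support is unchanged.* Suppose $I_{k+1}=I_k$. Since $\kappa>1$, the point $y=x^k+(z^k-x^k)/\kappa$ lies in $\mathcal B_{I_k}$. By (2), (5) and strong convexity,
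$$
f(x^{k+1})\le q_{x^k}(y)=f(x^k)+\tfrac1\kappa\Big[\nabla f(x^k)^T(z^k-x^k)+\tfrac\sigma2\|z^k-x^k\|^2\Big]\le f(x^k)-\frac{e_k}\kappa .
$$
Hence $e_{k+1}\le(1-1/\kappa)e_k\le\exp(-1/\kappa)\,e_k$.

*Step 2: if $e_k<\gamma$, then $I_k$ determines $I_{k+1}$.* Put $r=\sqrt{2\gamma/\sigma}$, so that $\alpha=8r^2+4\beta r$. By (9), $\|x^k-z^k\|<r$. As $\nabla f$ is monotone and $L$-Lipschitz, expanding the square gives $\|s(x^k)-s(z^k)\|^2\le2r^2<(3r/2)^2$. The maximizer $t$ in (7) satisfies $|t|\le|s_i(x)|$, which is at most $\beta+3r/2$ for both $x=x^k$ and $x=z^k$. Therefore
$$
|h_i(x^k)-h_i(z^k)|\le2\big(\beta+\tfrac32r\big)\tfrac32r\le\tfrac34\alpha .
$$
Since $|h_i(z^k)|\ge\alpha$, we obtain
$$
e_k<\gamma\quad\Longrightarrow\quad I_{k+1}=\{i:h_i(z^k)<0\}\ \text{ and }\ \min_i|h_i(x^k)|\ge\alpha/4. \tag{10}
$$

*Step 3: if $J\ge1$, then $\bar\Delta\ge\gamma$.* Take $k$ and $i$ such that exactly one of $x_i^k$, $x_i^{k+1}$ vanishes. If $e_k\ge\gamma$, use (9). Otherwise (10) gives $\varphi_i(x_i^{k+1})-\varphi_i(x_i^k)\ge|h_i(x^k)|\ge\alpha/4$. The other $\varphi_j$ do not decrease, so by (2),
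$$
\bar\Delta\ge F(x^k)-F(x^{k+1})\ge L\alpha/8\ge Lr^2\ge\gamma .
$$

*Step 4: counting.* Split the indices $k\ge1$ into maximal runs on which $I_k$ is constant. There are $J$ finite runs, followed by an infinite one starting at some $K$. Let $p,\dots,m$ be a finite run with $m>p$. If $e_{m-1}<\gamma$, then also $e_m<\gamma$, and (10) at $m-1$ and $m$ gives $I_m=I_{m+1}$, a contradiction. Hence
$$
\gamma\le e_{m-1}\le\exp\big(-(m-1-p)/\kappa\big)\,\bar\Delta ,
$$
and the run has length at most $2+\kappa\ln(\bar\Delta/\gamma)$. By Step 3 this bound also holds for runs of length one. Thus $K\le1+J(2+\kappa\ln(\bar\Delta/\gamma))$.

For $k\ge K$, Theorem 3.1 gives $I_k=I(x^*)$ and $z^k=x^*$, so $e_k=F(x^k)-F(x^*)\le\Delta$. By Step 1, $N_\epsilon\le K+\lceil\kappa\ln(\Delta/\epsilon)\rceil$. This proves the first inequality in (8).

Finally, (i) gives $cJ\le1$, so taking $t=J$ yields $\omega\ge J(2+2\log_2(\bar\Delta/\gamma))$. Therefore
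$$
2\lceil\kappa\rceil\log_2\frac\theta\epsilon\ge\lceil\kappa\rceil\Big[3+J\Big(2+2\log_2\frac{\bar\Delta}\gamma\Big)+2\log_2\frac\Delta\epsilon\Big].
$$
By Step 3 and $\epsilon\le\Delta$, this dominates the middle expression in (8) term by term. ∎

**Remark.** For $\epsilon>\Delta>0$ one uses the bound at $\epsilon=\Delta$, and for $\Delta=0$ the sequence is constant. Some restriction on $\epsilon$ is unavoidable, since Lu's bound is negative for $\epsilon>\theta$.

The step from $x^0$ to $x^1$ must also be left out of (i), as it is in the indexing of Lu's proof. Take $\mathcal B=\mathbb R$, $f(x)=(x-1.3)^2/2$, $\lambda=L_f=1$, $L=2$ and $x^0=0.6$. Then $\alpha>0$ and $x^k=0$ for $k\ge1$, so $I_0\ne I_1$, although $\bar J=\lfloor0.8\rfloor=0$.

The proof of Theorem 3.1 also covers the line search variant of [6].

**A variant of the IHT method for (1).** Fix $0<L_{\min}<L_{\max}$, $\tau>1$ and $\eta>0$. At iteration $k$, pick $L\in[L_{\min},L_{\max}]$ and multiply it by $\tau$ until the point given by (5) satisfies
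$$
F(x^k)-F(x^{k+1})\ge\tfrac\eta2\|x^{k+1}-x^k\|^2. \tag{11}
$$

By (3), any $L\ge L_f+\eta$ is accepted. So the accepted values lie between $L_{\min}$ and $\bar L:=\max\{L_{\max},\tau(L_f+\eta)\}$.

**Theorem 3.4.** *Theorem 3.1 and the boundedness criterion of Lemma 3.2 hold for this variant.*

*Proof.* Let $C=2L_f/(\eta L_{\min})$. If $y\in\mathcal B_{I_{k+1}}$ and $f(y)\le f(x^{k+1})$, then (4) and (11) give
$$
\|x^{k+1}-y\|^2+CF(x^{k+1})\le\|x^k-y\|^2+CF(x^k). \tag{12}
$$
Let $x^*$ be an accumulation point. As before, $F(x^k)\ge F(x^*)$. The steps tend to zero by (11), so (3) with $y=x^*$, along a subsequence tending to $x^*$, gives $F(x^k)\downarrow F(x^*)$. Hence $V_k:=\|x^k-x^*\|^2+C(F(x^k)-F(x^*))$ has lower limit zero. When $V_k$ is small, (11) and Lemma 2.2 give $I_{k+1}=I(x^*)$, and then (12) gives $V_{k+1}\le V_k$. So $x^k\to x^*$, and the remaining conclusions follow as in Theorem 3.1.

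The proof of Lemma 3.2 also carries over, with $\delta$ computed from $\bar L$, and with (11) and (12) in place of (6) and (4). ∎

## 4 $l_0$ regularized convex cone programming

In this section we use the same lemmas to reprove the last theorem of [6], without passing to the limit in Lagrange multipliers. For a closed convex cone $\mathcal K^*$, consider
$$
\min\{F(x): x\in\mathcal B,\ Ax-b\in\mathcal K^*\}. \tag{13}
$$
The penalty function $\Phi_\rho(x):=f(x)+\frac\rho2d_{\mathcal K^*}(Ax-b)^2$ is convex, and its gradient has Lipschitz constant $L_\rho:=L_f+\rho\|A\|^2$. Lu's outer iterates are points $x^k\in\mathcal B$ satisfying
$$
d_{\mathcal K^*}(Ax^k-b)\le t/\rho_k,\qquad L_{\rho_k}\|\tilde x^k-x^k\|\le\min\{1,L_{\rho_k}\}\epsilon_k, \tag{14}
$$
where $t$ is a constant and $\tilde x^k:=\Pi_{\mathcal B_{I_k}}\big(x^k-\nabla\Phi_{\rho_k}(x^k)/L_{\rho_k}\big)$.

**Theorem 4.1.** *If (14) holds with $\rho_k\to\infty$ and $\epsilon_k\to0$, then each accumulation point $x^*$ of $\{x^k\}$ is a local minimizer of (13).*

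*Proof.* Pass to a subsequence with $x^k\to x^*$ and $I_k\subseteq I(x^*)$. By (14), $x^*$ is feasible and $\tilde x^k\to x^*$. Let $y\in\mathcal B_{I(x^*)}\subseteq\mathcal B_{I_k}$ be feasible. The point $\tilde x^k$ minimizes the quadratic model of $\Phi_{\rho_k}$ over $\mathcal B_{I_k}$, so the proof of (4) gives
$$
f(\tilde x^k)\le\Phi_{\rho_k}(\tilde x^k)\le f(y)+\tfrac12L_{\rho_k}\big(\|y-x^k\|^2-\|y-\tilde x^k\|^2\big)\le f(y)+\epsilon_k\|y-x^k\| .
$$
Hence $f(x^*)\le f(y)$. By Lemma 2.2, no feasible point near $x^*$ has a smaller value of $F$. ∎

## 5 Concluding remarks

We have derived the convergence of the IHT method from the inequalities (3) and (4) and the jump of $\|\cdot\|_0$, and have recovered Lu's complexity bound from the more explicit estimate (8).

The proof of Theorem 3.1 uses only that $\mathcal B$ is closed and convex. The theorem therefore holds for iteration (5) over any closed convex set, including the feasible set of (13). In that setting nonzero components can be arbitrarily small, so the argument through $\delta$ is unavailable. The subproblem may then be hard to solve, which is why the penalty method remains useful.

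## References

[1] J. H. Alcantara and C.-P. Lee. Global convergence and acceleration of projection methods for feasibility problems involving union convex sets. arXiv:2202.10052.

[2] H. Attouch, J. Bolte, and B. F. Svaiter. Convergence of descent methods for semi-algebraic and tame problems: proximal algorithms, forward-backward splitting, and regularized Gauss–Seidel methods. *Math. Program.*, 137:91–129, 2013.

[3] A. Beck and M. Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM J. Imaging Sci.*, 2:183–202, 2009.

[4] T. Blumensath and M. E. Davies. Iterative thresholding for sparse approximations. *J. Fourier Anal. Appl.*, 14:629–654, 2008.

[5] M. N. Dao and M. K. Tam. Union averaged operators with applications to proximal algorithms for min-convex functions. arXiv:1807.05810.

[6] Z. Lu. Iterative hard thresholding methods for $l_0$ regularized convex cone programming. *Math. Program.*, 147:125–154, 2014. arXiv:1211.0056.

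[7] Y. Nesterov. Gradient methods for minimizing composite functions. *Math. Program.*, 140:125–161, 2013.

[8] A. Patrascu and I. Necoara. Iteration complexity analysis of random coordinate descent methods for $\ell_0$ regularized convex problems. arXiv:1403.6622.

[9] Y. Ye and Q. Li. Proximal iterative hard thresholding algorithm for sparse group $\ell_0$-regularized optimization with box constraint. arXiv:2506.00196.

[10] X. Zhang and X. Zhang. An accelerated proximal iterative hard thresholding method for $\ell_0$ minimization. arXiv:1709.01668.
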